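# How Much Risk Do Maximum Likelihood and MAP Estimation Incur in Exponential Families?

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum likelihood (MLE) and conjugate maximum a posteriori (MAP) estimation are the standard ways to fit an exponential family. Classical asymptotics predict an excess log-loss of $d/(2n)$ for $d$ parameters and $n$ samples. Le Priol, Kunstner, Scieur and Lacoste-Julien posed the open problem of bounding its expectation non-asymptotically. They observed that existing analyses, including those of stochastic mirror descent, miss both the Gaussian family and the few-sample regime.

We prove that the MAP has expected risk $O((d+n_0\Delta)/n)$ in every regular exponential family, after an explicit burn-in. Here $n_0$ is the weight of the prior and $\Delta$ is its divergence from the truth. We also show that no family-independent bound can decay with $n$, and that our burn-in is tight in dimension one.

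For log-concave families, the same bound holds with an absolute constant, includes the MLE, and needs only $n\gtrsim\log^3 d$ samples. The result extends to Gaussians with unknown mean and covariance, to all Gaussian graphical models, and to stochastic mirror descent with general step sizes. The main step bounds the risk by the information that one sample leaks through additive noise.

## 1 Introduction

An exponential family is fitted by averaging. The MLE matches the model's mean to the average of the observed sufficient statistics. The conjugate MAP adds fictitious observations to this average, and stochastic mirror descent (SMD) on the log-loss uses a weighted average. In each case, the excess log-loss is the Kullback–Leibler (KL) divergence from the true distribution to the fitted one.

The expectation of this loss is difficult to control, because the loss diverges as the average approaches the boundary of the set of possible means. Finite-sample analyses usually restrict attention to an event on which the average is close to its mean in Fisher norm [12, 18, 20]. This event is likely only when $n\gtrsim d$, and a bound on the event says nothing about the contribution of its complement. Le Priol et al. [15] showed that the available convergence theorems for SMD do not fill this gap. Their open problem is the subject of this paper:

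> *How large is the expected KL risk of the MLE or the conjugate MAP after a finite number of samples?*

**Contributions.** We give three answers.

1. In **every regular family**, the MAP has risk $O((d+n_0\Delta)/n)$ after an explicit burn-in. No global curvature or boundedness condition is needed (Theorem 1, Case 1).
2. In **every log-concave family**, this bound holds for both the MLE and the MAP once $n\ge C\log^3(ed)$. The constants do not depend on the family or on the true parameter, so $d$ may be superpolynomial in $n$ (Theorem 1, Case 2).
3. **Some dependence on the family is unavoidable.** Even with a prior centered at the truth, the risk can be of order $d/n_0$ at arbitrarily large $n$. We match this up to a logarithm with a bound valid at every sample size (Theorems 2 and 3).

For the second result, we bound the loss by the Cramér transform of a dilated sample average. We then compare this dilated average, in convex order, with the posterior mean of a single sample observed through Gaussian noise of variance proportional to $n$. The expected Cramér transform of a posterior mean is at most a mutual information, which here is $O(d/n)$. A separate argument controls averages near the boundary.

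## 2 Preliminaries

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $L=\log(ed)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

### 2.1 Basic Setting of Exponential Families

We consider a regular minimal family with sufficient statistic $X\in\mathbb R^d$. That is, the natural parameter space is open and $X$ is not supported on a hyperplane. The observations $X_1,\dots,X_T$ are i.i.d. from a member $P_*$ of the family.

The estimators below are affine equivariant. We therefore choose coordinates in which the true parameter is $0$, $\mathbb EX=0$ and $\operatorname{Cov}X=I$. Then
$$
dP_\theta=e^{\langle\theta,x\rangle-A(\theta)}\,dP_*,\qquad A(\theta)=\log\mathbb Ee^{\langle\theta,X\rangle}=\mathrm{KL}(P_*\|P_\theta).
$$
The map $\nabla A$ is a bijection from the parameter space onto the interior of the convex hull of the support [4].

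The Cramér transform is $\Lambda(x)=\sup_\theta\{\langle\theta,x\rangle-A(\theta)\}$. It satisfies $\Lambda(\nabla A(\theta))=\mathrm{KL}(P_\theta\|P_*)$. For every law $Q$ with a finite mean, the Gibbs variational inequality gives
$$
\Lambda(\mathbb E_QX)\le \mathrm{KL}(Q\|P_*). \tag{1}
$$

### 2.2 Estimators for Exponential Families

Fix a prior guess $\theta_0$ with mean $\mu_0=\nabla A(\theta_0)$. We study estimators of the form
$$
\nabla A(\hat\theta)=\hat x:=\gamma\mu_0+(1-\gamma)\bar x,\qquad \bar x=\sum_{i=1}^Tw_iX_i, \tag{2}
$$
where $\gamma\in[0,1)$ and the probability vector $w$ are deterministic. The *effective sample size* is $n=\lfloor1/\max_iw_i\rfloor$.

- The **MLE** has uniform weights, $n=T$ and $\gamma=0$.
- The **MAP** with $n_0>0$ fictitious observations has uniform weights, $n=T$ and $\gamma=n_0/(n+n_0)$.
- **SMD** with mirror map $A$ and steps $\alpha_i\in(0,1)$ updates the mean by $\mu_i=(1-\alpha_i)\mu_{i-1}+\alpha_iX_i$. Its last iterate has the form (2), with $\gamma=\prod_i(1-\alpha_i)$.

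Let $\bar X_j$ be the unweighted mean of $j$ observations. For every convex $\varphi\ge0$,
$$
\mathbb E\varphi(\bar x)\le\mathbb E\varphi(\bar X_j),\qquad 1\le j\le n. \tag{3}
$$
Indeed, $jw$ belongs to $\{v\in[0,1]^T:\sum_iv_i=j\}$, whose vertices are indicators of $j$-element sets. So $\bar x$ is a convex combination of copies of $\bar X_j$, and Jensen's inequality applies.

### 2.3 The Quantity to Be Bounded

The risk is
$$
\mathcal R=\mathbb E\,\mathrm{KL}(P_*\|P_{\hat\theta})=\mathbb EA(\hat\theta).
$$
The prior enters through $\Delta=\Lambda(\mu_0)=\mathrm{KL}(P_{\theta_0}\|P_*)$ and the two bias terms
$$
\beta=\frac{\gamma\Delta}{1-\gamma},\qquad
b=\begin{cases}\Lambda(2\gamma\mu_0),&\gamma\le1/2,\\ \beta,&\gamma>1/2.\end{cases}
$$
Convexity gives $b\le2\beta$. For the MAP, $\beta=n_0\Delta/n$. For the MLE, both terms vanish.

## 3 Theoretical Risk Guarantees

### 3.1 Main Results

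We first define the quantities that determine the burn-in.

**Definition 1 (Quadratic radius and prior margin).** A number $r\in(0,1]$ is a *quadratic radius* if
$$
|\theta|^2/4\le A(\theta)\le|\theta|^2\quad\text{whenever }|\theta|\le r.
$$
A number $\eta\in(0,1]$ is a *prior margin* if $\Lambda((1+\eta)\mu_0)\le\Delta+1$.

Both always exist, by Taylor's theorem at $0$ and continuity of $\Lambda$ at $\mu_0$.

**Definition 2 (Log-concave of order $k$).** The family is *log-concave of order $k$* if $X_1+\dots+X_k$ has a log-concave density on $\mathbb R^d$.

Exponential tilting preserves this property, so it does not depend on the true parameter. The following theorem is proved in Appendix A.

**Theorem 1 (Expected risk).** *The estimator (2) satisfies the following bounds.*

***Case 1.** In every regular minimal family, if $\gamma>0$ and*
$$
nr^2\ge C\left(d+\log\frac n{\gamma\eta}\right), \tag{4}
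$$
*then*
$$
\mathcal R\le C\,\frac{d+\beta}{n}+2b.
$$

***Case 2.** If the family is log-concave of order $k$ and $n\ge Ck\log^3(ed)$, then for every $\gamma\in[0,1)$,*
$$
\mathcal R\le C\,\frac{d+k\beta}{n}+2b.
$$

**Remark 1 (Which families are log-concave?).** Order one includes the linear exponential tilts of any log-concave density. Examples are maximum-entropy models on a convex body, and Gaussian location families truncated to any convex set with nonempty interior. The gamma family with known shape $a$ has order $\lceil1/a\rceil$.

The Gaussian family on $\mathbb R^p$ with unknown mean and covariance has order $k=p+2$. By the Wishart density formula, $(s,S)=(\sum_{i\le k}z_i,\sum_{i\le k}z_iz_i^\top)$ then has a log-affine density on the convex set $\{S\succ ss^\top/k\}$.

Linear subfamilies inherit the order, because their statistics are linear images. Consider, for example, a centered Gaussian graphical model on any graph with $p$ vertices and $E$ edges. Its MLE has risk at most $C(p+E)/n$ once $n\ge Cp\log^3(ep)$. No decomposability or eigenvalue condition is required.

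**Corollary 1 (MAP, MLE and SMD).**

*(a) In either case of Theorem 1, the MAP satisfies*
$$
\mathcal R\le C\,\frac{d+n_0\Delta}{n}.
$$
*In Case 2, this includes the MLE, with $n_0=0$.*

*(b) In a log-concave family of order $k$, SMD with constant step $\alpha\le c/(kL^3)$ satisfies, for all $T\ge1/\alpha$,*
$$
\mathcal R\le C\big(\alpha d+(1-\alpha)^T\Delta\big).
$$

### 3.2 Impact of Problem Parameters

**Impact of the sample size ($n$).** The leading term is $d/n$, with no logarithmic factor. This order is optimal, since the MLE in the Gaussian location family has risk exactly $d/(2n)$.

**Impact of the dimension ($d$).** When $n\ll d$, the sample average is at Fisher distance about $\sqrt{d/n}\gg1$ from the truth. It therefore lies outside the region of Definition 1. Case 2 shows that the classical rate persists there for log-concave families.

**Impact of the prior ($n_0,\Delta$).** For a fixed prior, $\beta/n=n_0\Delta/n^2$. Inequality (8) below gives $b\le4\gamma^2|\mu_0|^2$ for large $n$. Thus the prior contributes only $O(n^{-2})$ to Theorem 1.

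### 3.3 Small Samples and Necessity of the Burn-in

The next theorem applies before the burn-in has ended. It is proved in Appendix E. For the MAP, note that $\gamma n\ge\min(n,n_0)/2$.

**Theorem 2 (Small samples).**

*(a) In every regular minimal family, for all $n\ge1$ and $\gamma>0$,*
$$
\mathcal R\le\big(\mathbb EA(\hat\theta)^2\big)^{1/2}\le\frac C\eta\left(1+\Delta+\frac d{\gamma n}\log\frac{2d}{\gamma\eta r}\right).
$$

*(b) In a log-concave family of order $k$ with $n\ge2k$, we have $\mathbb E\Lambda(\bar x)\le3d/n$. If also $\gamma>0$, then*
$$
\mathcal R\le\frac1\eta\left(1+\Delta+\frac{6d}{\gamma n}\right).
$$

*(c) In a log-concave family of order $k$ with $n\ge8k$, we have $\mathcal R\le Cd(d/k+\beta)$ for every $\gamma\in[0,1)$.*

For $n\ge n_0$, part (a) is of order $d/n_0$, apart from the logarithm and the prior terms. This cannot be improved to $d/n$, as we prove in Appendix F.

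**Theorem 3 (Lower bound).** *Let $d,j\ge1$ be integers, let $n_0>0$, and let $n\ge\max(5j,2n_0)$. There is a $d$-dimensional family with finite support and quadratic radius $r=\frac13\sqrt{j/n}$ in which the MAP, with its prior centered at the truth, has*
$$
\mathcal R\ge\frac{d\,e^{-13j}}{3n_0}.
$$

Taking $j=1$ rules out any bound that depends only on $(d,n,n_0,\Delta)$ and tends to zero with $n$.

Now take $d=n_0=1$ and $j=\lfloor(\log n)/26\rfloor$, with $n$ large. Then $nr^2\ge c\log n$, yet the risk is at least $1/(3\sqrt n)$. Since $\eta=1$ is a margin here, condition (4) is tight up to its constant in dimension one.

## 4 Related Work

**Expected risk in exponential families.** Le Priol et al. [15] formulate the problem. They discuss the asymptotic rate and the quadratic and self-concordant regimes, and give explicit bounds for estimating the variance of a centered Gaussian. Hendrikx [11] develops a notion of variance for SMD and applies it to a Gaussian with unknown mean and variance. Sharp bounds are known for categorical distributions [3]. Mourtada and Gaïffas [17] obtain expected-risk bounds in several models with an improper estimator. We are not aware of an earlier $O(d/n)$ expected-risk bound for the unmodified estimators in either class covered by Theorem 1.

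**Local analyses.** Portnoy [19] studies exponential families of growing dimension. Kakade et al. [12], Spokoiny [20], and Ostrovskii and Bach [18] prove high-probability bounds after a burn-in. The local part of our Case 1 follows this approach. The additional ingredient is the global moment bound in Theorem 2(a). Case 2 uses no quadratic approximation.

**Information in sums.** The information that a sum carries about one summand equals an entropy increment. Elkordy et al. [9] use this identity to bound the leakage of secure aggregation. We use it in Theorem 2(b), together with the entropy comparison for log-concave averages of Cover and Zhang [5] and Yu [22].

**Stochastic localization.** Lemma 2 uses Eldan's process [6], in the form of Lee and Vempala [16], and Klartag's Poincaré inequality [13]. Its covariance estimate is standard [14]. Eldan and Lehec [7] compare log-concave vectors with Gaussians from above, using a martingale observation attributed to Maurey. Bizeul and Klartag [1] use localization for a comparison in the opposite direction. Averaging independent martingale embeddings is due to Eldan, Mikulincer and Zhai [8]. We combine these techniques with (1) to bound the Cramér transform of a dilated average.

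## 5 Further Discussion and Conclusions

We have bounded the expected risk of the conjugate MAP in every regular exponential family and at every sample size. The bound has the classical order after a burn-in, which cannot be removed in general. Log-concavity makes the burn-in polylogarithmic in the dimension.

**Can the prior be removed in general?** No. In a family with finite support, all observations equal the same extreme point with positive probability. The fitted distribution is then degenerate, and the risk is infinite.

**What is not determined here?** We obtain the optimal order, but not the leading constant $1/2$. We do not know whether the term $d$ in (4) is necessary. We also do not know whether Case 2 needs any growing burn-in. For $k=1$ and $8\le n<C\log^3(ed)$, our bound for the MLE is only $O(d^2)$. All results assume a well-specified model.

## References

[1] P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. Preprint, 2025.

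[2] S. Brazitikos, A. Giannopoulos, P. Valettas and B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies*. AMS, 2014.

[3] D. Braess and T. Sauer. Bernstein polynomials and learning theory. *J. Approximation Theory*, 2004.

[4] L. D. Brown. *Fundamentals of Statistical Exponential Families*. IMS, 1986.

[5] T. M. Cover and Z. Zhang. On the maximum entropy of the sum of two dependent random variables. *IEEE Trans. Information Theory*, 1994.

[6] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

[7] R. Eldan and J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. *Geometric Aspects of Functional Analysis*, 2014.

[8] R. Eldan, D. Mikulincer and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Annals of Probability*, 2020.

[9] A. R. Elkordy, J. Zhang, Y. H. Ezzeldin, K. Psounis and S. Avestimehr. How much privacy does federated learning with secure aggregation guarantee? *PoPETs*, 2023.

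[10] M. Fradelizi. Sections of convex bodies through their centroid. *Archiv der Mathematik*, 1997.

[11] H. Hendrikx. Investigating variance definitions for mirror descent with relative smoothness. Preprint, 2024.

[12] S. Kakade, O. Shamir, K. Sridharan and A. Tewari. Learning exponential families in high-dimensions: strong convexity and sparsity. *AISTATS*, 2010.

[13] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

[14] B. Klartag and J. Lehec. Isoperimetric inequalities in high-dimensional convex sets. *Bulletin of the AMS*, 2025.

[15] R. Le Priol, F. Kunstner, D. Scieur and S. Lacoste-Julien. Convergence rates for the MAP of an exponential family and stochastic mirror descent – an open problem. arXiv:2111.06826, 2021.

[16] Y. T. Lee and S. Vempala. Eldan's stochastic localization and the KLS hyperplane conjecture: an improved lower bound for expansion. *FOCS*, 2017.

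[17] J. Mourtada and S. Gaïffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *JMLR*, 2022.

[18] D. Ostrovskii and F. Bach. Finite-sample analysis of M-estimators using self-concordance. *Electronic J. Statistics*, 2021.

[19] S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Annals of Statistics*, 1988.

[20] V. Spokoiny. Parametric estimation. Finite sample theory. *Annals of Statistics*, 2012.

[21] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[22] Y. Yu. On an inequality of Karlin and Rinott concerning weighted sums of i.i.d. random variables. *Advances in Applied Probability*, 2008.

## A Proof of Theorem 1

The appendices use the following published facts.

- **(F1)** Linear images and independent sums of log-concave vectors are log-concave. A real log-concave variable with mean zero and variance one has fourth moment at most $C$ [2].
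- **(F2)** A log-concave density $f$ on $\mathbb R^d$ with mean $x$ satisfies $\sup f\le e^df(x)$ [10].
- **(F3)** A log-concave law with covariance $\Sigma$ satisfies $\operatorname{Var}g\le CL\|\Sigma\|\,\mathbb E|\nabla g|^2$ for smooth $g$ [13].
- **(F4)** Let $Q_i$ be independent positive semidefinite $d\times d$ matrices with $\|Q_i\|\le\omega$ and $\sum_i\mathbb EQ_i\preceq mI$. Then $\mathbb E\operatorname{tr}\exp(\sum_iQ_i/\omega)\le de^{(e-1)m/\omega}$ [21]. In particular, $\mathbb P(\|\sum_iQ_i\|\ge3m)\le de^{-m/\omega}$.

The estimator exists in both cases. If $\gamma>0$, then $\hat x$ is an interior mean because $\mu_0$ is. In a log-concave family with $n\ge k$, the point $\bar x$ is a convex combination of $k$-sample means, each of which is interior almost surely.

### A.1 Deterministic Inequalities

**Lemma 1.** *There is $\rho\in[2,4]$, depending only on $\gamma$, such that every $\theta$ on the segment $[0,\hat\theta]$ satisfies*
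$$
A(\theta)\le\langle\theta,\bar x\rangle+\beta, \tag{5}
$$
$$
A(\theta)\le\big[\langle\theta,\rho\bar x\rangle-A(\theta)\big]+2b. \tag{6}
$$
*If $\gamma>0$, it also satisfies*
$$
\eta A(\theta)\le1+\Delta+\frac2\gamma\big(\langle\theta,\bar x\rangle-A(\theta)\big)_+. \tag{7}
$$

*Proof.* The concave function $\langle\theta,\hat x\rangle-A(\theta)$ vanishes at $0$ and is maximized at $\hat\theta$. It is therefore nonnegative on the segment. For $\lambda>0$, Fenchel's inequality gives $\gamma\langle\theta,\mu_0\rangle\le\lambda A(\theta)+\lambda\Lambda(\gamma\mu_0/\lambda)$. Hence
$$
(1-\lambda)A(\theta)\le(1-\gamma)\langle\theta,\bar x\rangle+\lambda\Lambda(\gamma\mu_0/\lambda).
$$

Taking $\lambda=\gamma$ proves (5), which is immediate when $\gamma=0$.

Taking $\lambda=\max(\gamma,1/2)$ gives $A(\theta)\le\frac\rho2\langle\theta,\bar x\rangle+b$, where $\rho=2(1-\gamma)/(1-\lambda)$. This is (6).

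Finally, take $\lambda=\gamma/(1+\eta)\ge\gamma/2$. Since $1-\lambda=1-\gamma+\lambda\eta$, we get
$$
\lambda\big(\eta A(\theta)-1-\Delta\big)\le(1-\gamma)\big(\langle\theta,\bar x\rangle-A(\theta)\big),
$$
which impl7). ∎

### A.2 Case 1

Convexity and Definition 1 give $A(\theta)\ge r|\theta|/4$ for $|\theta|\ge r$. Splitting the supremum that defines $\Lambda$ at $|\theta|=r$ yields
$$
\Lambda(y)\le|y|^2\qquad\text{for }|y|\le r/4. \tag{8}
$$
Let $\mathcal E=\{|\bar x|>r/16\}$. Outside $\mathcal E$, inequalities (6) and (8) give $A(\hat\theta)\le16|\bar x|^2+2b$. By (3), this part contributes at most $16d/n+2b$ to the risk.

Inequality (3) also gives
$$
\mathbb Ee^{n\langle\theta,\bar x\rangle}\le e^{nA(\theta)}. \tag{9}
$$
For a unit vector $u$, take $\theta=ru/64$ to get $\mathbb P(\langle u,\bar x\rangle\ge r/32)\le e^{-nr^2/4096}$. A $1/2$-net of the sphere then gives $\mathbb P(\mathcal E)\le5^de^{-nr^2/4096}$.

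Put $D=n/(\gamma\eta)$. With a sufficiently large constant in (4), we have $\mathbb P(\mathcal E)\le D^{-6}$, $d\le n$ and $r^{-2}\le n$. Theorem 2(a), whose proof does not use Theorem 1, then bounds the $L^2$ norm of $A(\hat\theta)$ by $C(1+\Delta)D^2$. By Cauchy–Schwarz,
$$
\mathbb E[A(\hat\theta);\mathcal E]\le\frac{C(1+\Delta)}D\le\frac{C(1+\beta)}n.
$$
Adding the two contributions proves Case 1. ∎

### A.3 Case 2

Group the observations into blocks of size $k$. The vector $\xi=\sqrt k\,\bar X_k$ is log-concave and isotropic, meaning that it has mean zero and identity covariance. Its log-Laplace and Cramér transforms are
$$
B(u)=kA(u/\sqrt k),\qquad\Gamma(x)=k\Lambda(x/\sqrt k).
$$
Set $m=\lfloor n/k\rfloor$, $z=\sqrt k\,\bar x$ and $\hat u=\sqrt k\,\hat\theta$. Let $\bar\xi_j$ be the mean of $j$ independent copies of $\xi$. By (3), every convex $\varphi\ge0$ satisfies
$$
\mathbb E\varphi(z)\le\mathbb E\varphi(\bar\xi_j),\qquad j\le m. \tag{10}
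$$

For a unit vector $v$, (F1) and Hölder's inequality give $\mathbb E\langle v,\xi\rangle_+=\frac12\mathbb E|\langle v,\xi\rangle|\ge c$. The Paley–Zygmund inequality then gives $\mathbb P(\langle v,\xi\rangle\ge c)\ge c$. Therefore
$$
B(u)\ge c|u|-C. \tag{11}
$$

We need two lemmas, proved in Appendices C and D.

**Lemma 2 (Dilated average).** *Suppose $m\ge CL^3$. If $\varphi$ is convex and $\ell$-Lipschitz, and $0\le\varphi\le\Gamma$, then*
$$
\mathbb E\varphi(4\bar\xi_m)\le\frac{96d}m+\frac\ell{(dm)^2}.
$$

**Lemma 3 (Boundary control).** *If $m\ge8$, then $\mathbb EB(\hat u)^2\le Cd^2(d+k\beta)^2$.*

Let $R=md^2(d+k\beta)\ge1$ and define
$$
\varphi(x)=\sup_{u:\,B(u)\le R}\{\langle u,x\rangle-B(u)\}.
$$
This function is convex, vanishes at $0$, and lies between $0$ and $\Gamma$. By (11), it is $CR$-Lipschitz.

The segment $[0,\hat u]$ contains a point $u$ with $B(u)=\min\{B(\hat u),R\}$. Apply (6) at the corresponding $\theta$ and multiply by $k$:
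$$
\min\{B(\hat u),R\}\le\varphi(\rho z)+2kb\le\varphi(4z)+2kb.
$$
Since $y\le\min(y,R)+y^2/R$ for $y\ge0$, inequality (10) and the two lemmas give
$$
k\mathcal R=\mathbb EB(\hat u)\le\frac{96d}m+\frac{CR}{(dm)^2}+2kb+\frac{Cd^2(d+k\beta)^2}R\le\frac{C(d+k\beta)}m+2kb.
$$
Divide by $k$ and use $km\ge n/2$. ∎

## B Proof of Corollary 1

Since $b\le2\beta$, and $k\le n$ in Case 2, both cases give $\mathcal R\le C(d/n+\beta)$. Part (a) follows from $\beta=n_0\Delta/n$.

For part (b), $\gamma=(1-\alpha)^T\le1/e$, so $\beta\le2(1-\alpha)^T\Delta$. The largest weight is $\alpha/(1-\gamma)$. Thus $n=\lfloor(1-\gamma)/\alpha\rfloor\ge1/(4\alpha)$, and Case 2 applies. ∎

## C Proof of Lemma 2

Let $\nu$ be the law of $\xi$. Observe $y_t=t\xi+W'_t$, where $W'$ is an independent standard Brownian motion. The posterior $\nu_t$ of $\xi$ given $(y_s)_{s\le t}$ is proportional to $e^{\langle y_t,x\rangle-t|x|^2/2}\nu(dx)$, so it is log-concave. Denote its mean and covariance by $a_t$ and $\Sigma_t$.

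The standard localization identities [14, 16] state that, for a standard Brownian motion $W$,
$$
da_t=\Sigma_t\,dW_t,\qquad d\Sigma_t=\sum_{i=1}^dH_{i,t}\,dW_{i,t}-\Sigma_t^2\,dt.
$$
Here $H_{i,t}=\mathbb E_{\nu_t}[Y_iYY^\top]$ and $Y=\xi-a_t$. Moreover, $\Sigma_t\preceq I/t$, and $a_t\to\xi$ almost surely and in $L^2$. In particular, $\mathbb E\int_0^\infty\Sigma_t^2\,dt=I$.

Below, $G$ denotes a standard Gaussian vector.

### C.1 Control of the Covariance

Let $\tau=\inf\{t:\|\Sigma_t-I\|\ge1/2\}$. We claim that
$$
\mathbb P(\tau\le t)\le2d\,e^{-c/(Lt)},\qquad0<t\le1/9. \tag{12}
$$

Fix a time before $\tau$ and a unit vector $v$, and put $H=\mathbb E_{\nu_t}[\langle v,Y\rangle YY^\top]$. By (F3), $\operatorname{Var}_{\nu_t}(Y^\top HY)\le CL\|H\|_{\rm HS}^2$. Hence
$$
\|H\|_{\rm HS}^2=\operatorname{Cov}_{\nu_t}\big(\langle v,Y\rangle,Y^\top HY\big)\le C\sqrt L\,\|H\|_{\rm HS}.
$$
The third-moment tensor is symmetric, so $v^\top(\sum_iH_{i,t}^2)v=\|H\|_{\rm HS}^2$. It follows that $\sum_iH_{i,t}^2\preceq CL\cdot I$.

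Let $Z_t=\int_0^{t\wedge\tau}\sum_iH_{i,s}\,dW_{i,s}$. For symmetric matrices, the second derivative of $\operatorname{tr}e^Z$ in direction $H$ is at most $\operatorname{tr}(e^ZH^2)$. To see this, diagonalize $Z$ and use $(e^x-e^y)/(x-y)\le(e^x+e^y)/2$. Itô's formula and Grönwall's inequality therefore give
$$
\mathbb E\operatorname{tr}e^{\lambda Z_t}\le d\,e^{CL\lambda^2t},\qquad\lambda\in\mathbb R.
$$
Up to time $t\wedge\tau$, the drift of $\Sigma$ has norm at most $9t/4\le1/4$. Thus $\tau\le t$ implies $\|Z_t\|\ge1/4$. Markov's inequality, with both signs of $\lambda$, proves (12).

### C.2 A Martingale Comparison

Let $M$ be a continuous $\mathbb R^d$-valued martingale with $M_0=0$ and quadratic variation $[M]_\infty\preceq vI$ almost surely. Then
$$
\mathbb E\varphi(M_\infty)\le\mathbb E\varphi(\sqrt v\,G). \tag{13}
$$
This is the observation used in [7]. For completeness, take $G$ independent of $M$. The process $\exp(i\langle u,M_t\rangle+\frac12u^\top[M]_tu)$ is a bounded martingale. Consequently,
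$$
M_\infty+(vI-[M]_\infty)^{1/2}G
$$
has characteristic function $e^{-v|u|^2/2}$. Conditional Jensen's inequality gives (13).

### C.3 From the Average to a Gaussian

Take $m$ independent copies of the localization process and set $t_0=(mL)^{-1/2}\le1/9$. For copy $i$, define the stopping time $\sigma_i=\tau_i$ if $\tau_i\le t_0$, and $\sigma_i=\infty$ otherwise. The matrices $Q_i=\int_0^{\sigma_i}(\Sigma_t^{(i)})^2\,dt$ satisfy
$$
\mathbb EQ_i\preceq I,\qquad\|Q_i\|\le\frac94t_0+\int_{t_0}^\infty\frac{dt}{t^2}\le\frac2{t_0}.
$$
Let $\mathcal F$ be the event that some $\sigma_i$ is finite or that $\|\sum_iQ_i\|\ge3m$. By (12) and (F4),
$$
\mathbb P(\mathcal F)\le\delta:=Cmd\,e^{-c\sqrt{m/L}}.
$$

Let $M$ be the martingale $m^{-1}\sum_ia^{(i)}_{t\wedge\sigma_i}$, stopped when the norm of its quadratic variation reaches $3/m$. Outside $\mathcal F$, we have $M_\infty=\bar\xi_m$. Both vectors have second moment at most $3d$, so Cauchy–Schwarz gives $\mathbb E|M_\infty-\bar\xi_m|\le C\sqrt{d\delta}$. Applying (13) to $4M$ yields
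$$
\mathbb E\varphi(4\bar\xi_m)\le\mathbb E\varphi\big(\sqrt{48/m}\,G\big)+C\ell\sqrt{d\delta}. \tag{14}
$$

### C.4 From the Gaussian to Mutual Information

Set $t=192/m$. Then $t\le t_0$, and $W_t/2$ has the law of $\sqrt{48/m}\,G$. Define
$$
N=\int_0^{t\wedge\tau}(I-\Sigma_s)\,dW_s,\qquad\tilde a=W_t-N.
$$
The integral defining $N$ has quadratic variation at most $(t/4)I$. So (13) gives $\mathbb E\varphi(N)\le\mathbb E\varphi(W_t/2)$. By convexity,
$$
2\,\mathbb E\varphi(W_t/2)\le\mathbb E\varphi(\tilde a)+\mathbb E\varphi(N)\le\mathbb E\varphi(\tilde a)+\mathbb E\varphi(W_t/2).
$$
All terms are finite because $\varphi$ is Lipschitz.

On $\{\tau>t\}$, we have $\tilde a=a_t$. Both vectors have second moment at most $Cd$, and $\mathbb P(\tau\le t)\le\delta$. Hence
$$
\mathbb E\varphi(W_t/2)\le\mathbb E\varphi(a_t)+C\ell\sqrt{d\delta}. \tag{15}
$$

Now apply (1) to the posterior. Writing $h$ for differential entropy,
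$$
\mathbb E\varphi(a_t)\le\mathbb E\,\mathrm{KL}(\nu_t\|\nu)=I(\xi;y_t)=h(y_t)-h(W'_t)\le\frac d2\log(1+t)\le\frac{96d}m. \tag{16}
$$
The entropy bound holds because $y_t$ has covariance $(t+t^2)I$.

Finally, if $m\ge C_1L^3$, then $\sqrt{m/L}\ge\max\{C_1^{1/2}L,\,C_1^{1/6}m^{1/3}\}$. For a large absolute constant $C_1$, this gives $C\sqrt{d\delta}\le(dm)^{-2}$. Combining (14)–(16) proves the lemma. ∎

## D Proof of Lemma 3

### D.1 An Exponential Moment for Two Samples

Let $f$ be the density of $\xi$, and let $f_2$ be the density of $\bar\xi_2$. Fix $x$ in the interior of the support and choose $u$ with $\nabla B(u)=x$. The tilted density $g(y)=f(y)e^{\langle u,y\rangle-B(u)}$ is log-concave, has mean $x$, and satisfies $g(x)=e^{\Gamma(x)}f(x)$. By (F2),
$$
f_2(x)=2^de^{-2\Gamma(x)}\int g(x+y)g(x-y)\,dy\le2^de^{-2\Gamma(x)}\sup g\le(2e)^de^{-\Gamma(x)}f(x).
$$
Multiplying by $e^{\Gamma(x)}$ and integrating gives
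$$
\mathbb Ee^{\Gamma(\bar\xi_2)}\le(2e)^d. \tag{17}
$$

### D.2 The Probability of a Thin Shell

The density $f_2$ is centered and log-concave. For $\epsilon\in(0,1)$, (F2) gives
$$
f_2((1-\epsilon)x)\ge f_2(x)^{1-\epsilon}f_2(0)^\epsilon\ge e^{-\epsilon d}f_2(x).
$$
The density of $\bar\xi_2/(1-\epsilon)$ is therefore at least $(1-\epsilon)^de^{-\epsilon d}f_2\ge(1-2\epsilon d)f_2$. For every positively homogeneous function $\psi$ and every $s>0$, it follows that
$$
\mathbb P\big((1-\epsilon)s<\psi(\bar\xi_2)\le s\big)\le2\epsilon d. \tag{18}
$$
This also holds trivially for $\epsilon\ge1$.

### D.3 The Tail of the Loss

Fix $t\ge1$ and define
$$
\psi(x)=\sup_{B(u)\le t}\langle u,x\rangle,\qquad v=2k\beta+2d+4\log t.
$$
The function $\psi$ is finite by (11). It is convex and positively homogeneous, and satisfies $\psi\le t+\Gamma$.

If $B(\hat u)\ge t$, apply (5), multiplied by $k$, at the point of $[0,\hat u]$ where $B=t$. This gives $\psi(z)\ge t-k\beta\ge t-v/2$.

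Let $Y_1,\dots,Y_4$ be independent copies of $\bar\xi_2$, and put $D_i=\psi(Y_i)-t$. Markov's inequality, (10) with $j=8$, and convexity give
$$
\mathbb P(B(\hat u)\ge t)\le\frac2v\,\mathbb E(\psi(z)-t+v)_+\le\frac2v\,\mathbb EU,\qquad U=\Big(v+\frac14\sum_{i=1}^4D_i\Big)_+.
$$

Let $V=\max_i\Gamma(Y_i)$, so that every $D_i\le V$. We split according to the size of $V$.

- If $V\le v$, then $U\le2v$, and $U>0$ forces every $D_i$ into $(-7v,v]$. By (18) with $s=t+v$, each of these four independent events has probability at most $16dv/t$.
- If $V>v$, then $U\le2V\le2ve^{V-v}$, since $v\ge1$. By (17), $\mathbb Ee^V\le4(2e)^d$.

Consequently,
$$
\mathbb P(B(\hat u)\ge t)\le4\left(\frac{16dv}t\right)^4+16(2e)^de^{-v}\le C\left(\frac{d(d+k\beta+\log t)}t\right)^4.
$$
Put $t_*=d(d+k\beta)\ge d^2$. Integrating the tail gives
$$
\mathbb EB(\hat u)^2\le t_*^2+C\int_{t_*}^\infty\frac{t_*^4+d^4\log^4t}{t^3}\,dt\le Ct_*^2.\qquad∎
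$$

## E Proof of Theorem 2

**Part (a).** Put $\epsilon=\gamma\eta/4$ and $t_1=2(1+\Delta)/\eta$. For $t\ge t_1$, let $K=\{A\le t\}$ and let $\psi$ be its support function. Definition 1 and convexity show that $K$ contains the centered ball of radius $r$ and is contained in the centered ball of radius $4t/r$.

If $A(\hat\theta)\ge t$, apply (7) at the point of $[0,\hat\theta]$ where $A=t$. This gives $\psi(\bar x)\ge(1+\epsilon)t$.

Choose an $(\epsilon r/4)$-net $\mathcal N\subset K$ with $|\mathcal N|\le(33t/(\epsilon r^2))^d$. Since $r|\bar x|\le\psi(\bar x)$, the event above implies
$$
\max_{\theta\in\mathcal N}\langle\theta,\bar x\rangle\ge(1-\epsilon/4)\psi(\bar x)\ge(1+\epsilon/2)t.
$$
Inequality (9) and a union bound give
$$
\mathbb P(A(\hat\theta)\ge t)\le\left(\frac{33t}{\epsilon r^2}\right)^de^{-n\epsilon t/2}\le\exp\left(d\log\frac{132d}{\epsilon^2r^2}-\frac{n\epsilon t}4\right).
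$$
The last step uses $\log t\le\log s+t/s$ with $s=4d/(n\epsilon)$, together with $n\ge1$.

Thus $A(\hat\theta)$ is stochastically dominated by
$$
t_1+\frac4{n\epsilon}\left(d\log\frac{132d}{\epsilon^2r^2}+\zeta\right),
$$
where $\zeta$ is a standard exponential variable. Taking the $L^2$ norm proves (a).

**Part (b).** Use the notation of Appendix A.3, now with $m\ge2$, and let $S_j=\xi_1+\dots+\xi_j$. By exchangeability, $\mathbb E[\xi_1\mid S_m]=\bar\xi_m$. Apply (1) to the conditional law of $\xi_1$, and then the entropy-increment identity, as in [9]:
$$
\mathbb E\Gamma(\bar\xi_m)\le I(\xi_1;S_m)=h(S_m)-h(S_{m-1})=h(\bar\xi_m)-h(\bar\xi_{m-1})+d\log\frac m{m-1}.
$$

Let $g$ be the log-concave density of $\bar\xi_{m-1}$. The vector $\bar\xi_m$ is the average of its $m$ leave-one-out means. Gibbs' and Jensen's inequalities therefore give, as in [5, 22],
$$
h(\bar\xi_m)\le-\mathbb E\log g(\bar\xi_m)\le h(\bar\xi_{m-1}).
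$$
By (10), and because $n<(m+1)k\le3(m-1)k$,
$$
\mathbb E\Lambda(\bar x)\le\frac1k\,\mathbb E\Gamma(\bar\xi_m)\le\frac d{k(m-1)}\le\frac{3d}n.
$$
Inequality (7) gives $\eta A(\hat\theta)\le1+\Delta+2\Lambda(\bar x)/\gamma$. Taking expectations proves (b).

**Part (c).** This follows from Lemma 3 and $k\mathcal R=\mathbb EB(\hat u)$. ∎

## F Proof of Theorem 3

First let $d=1$, and work in unnormalized coordinates. Set $q=j/n\le1/5$ and $s=n/n_0\ge2$. Under $P_*$, let $X$ take the values $-s,0,1$ with probabilities $q,1-2q,q$. The family consists of all exponential tilts of this law. The true mean and the prior mean both equal $\mu=-q(s-1)$.

Consider the event that exactly $5j$ observations equal $1$ and all others equal $0$. Its probability is
$$
\binom n{5j}q^{5j}(1-2q)^{n-5j}\ge5^{-5j}e^{-4j}\ge e^{-13j}.
$$
Since $n_0|\mu|\le j$, on this event
$$
\hat x=\frac{5j+n_0\mu}{n+n_0}\ge2q.
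$$

At $\theta=\log2$, the normalizing constant is $1+q2^{-s}\ge1$, so the tilted mean is less than $2q$. Hence $\hat\theta\ge\log2$. The function $\theta\mapsto\mathrm{KL}(P_*\|P_\theta)$ is increasing on $[0,\infty)$, so
$$
\mathrm{KL}(P_*\|P_{\hat\theta})\ge q(s-1)\log2\ge\frac{j\log2}{2n_0}\ge\frac1{3n_0}.
$$
This proves the risk bound.

It remains to check the radius. The variance of $X$ satisfies $\sigma^2\ge q(1-2q)s^2\ge3qs^2/5$. For $|\theta|\le(\log2)/(s+1)$, the ratio $dP_\theta/dP_*$ lies in $[1/2,2]$. The tilted variance therefore lies in $[\sigma^2/2,2\sigma^2]$. Integrating twice gives
$$
\sigma^2\theta^2/4\le\mathrm{KL}(P_*\|P_\theta)\le\sigma^2\theta^2.
$$
In normalized coordinates, this range has radius $\sigma\log2/(s+1)\ge\sqrt q/3$.

For general $d$, take the product of $d$ copies of this family. The MAP is computed coordinatewise, the risks add, and the same quadratic radius is valid. ∎
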